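# When a stochastic trend is harder to estimate than a deterministic one: sharp bounds under stationary Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the trend in the model $Z(x)=\mu(x)+\varepsilon(x)+\delta(x)$, where $\varepsilon$ is stationary with covariance $\gamma(Nh)$ and $\delta$ is measurement error with variance $\tau^2>0$. Hyun, Burman and Paul concluded from an analysis of local linear regression that it is immaterial whether $\mu$ is deterministic or stochastic. We determine how far this conclusion extends when all estimators are allowed and the trend may depend on the noise. The noise is Gaussian with known covariance, and the loss is squared error summed over the $n$ sites. Let $\nu$ be the largest $j$ such that the noise covariance matrix has $j$ eigenvalues of size at least $j\tau^2$. We show that the largest ratio of the stochastic to the deterministic minimax risk has order $\log(2\nu)$ over compact symmetric convex classes of trends, and order $\sqrt\nu$ over all compact convex classes. This holds for every design and every $\gamma$, with constants depending only on $\gamma(0)/\tau^2$. For a regular grid in $[0,1]^d$, a continuous short-range covariance and $N^d\ge\sqrt n$, the index $\nu$ has order $1+n/N^d$. The lower bounds come from two constructed classes, one built from moment matrices and the other from flows on a tree.

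**Keywords:** spatial process; stochastic trend; minimax risk; convex class; dependence between trend and noise

## 1 Introduction

Suppose that a spatial process is recorded at sites $S_1,\dots,S_n\in\mathbb R^d$, and that

$$Z(S_i)=\mu(S_i)+\varepsilon(S_i)+\delta(S_i),\qquad i=1,\dots,n. \tag{1}$$

Here $\varepsilon$ is centered and stationary, with $\mathrm{Cov}(\varepsilon(x+h),\varepsilon(x))=\gamma(Nh)$ and $\gamma(0)=\sigma^2>0$. The $\delta(S_i)$ are centered, i.i.d. with variance $\tau^2>0$, and independent of $\varepsilon$. We take both noise components to be Gaussian. The object of interest is the trend $\mu$.

Hyun, Burman & Paul (2018) model $\mu$ as a spline moving average of a Brownian sheet, independent of the noise. They find that the mean squared error of local linear regression has the same order as for a twice differentiable deterministic trend. From this they conclude that the distinction between the two kinds of trend is immaterial for estimation under stationary noise. Burman & Shumway (2009) make a similar comparison for time series. We ask how general this principle can be made.

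Two extensions are immediate. A random trend that is independent of the noise is a mixture of deterministic ones, so it cannot increase the minimax risk over a class. For a linear smoother, dependence between trend and noise at most doubles the mean squared error. What remains is the performance of the best estimator when independence is dropped. Such dependence is familiar in time series. In the decomposition of Beveridge & Nelson (1981), the trend and the stationary component are driven by the same shocks, and Morley, Nelson & Zivot (2003) show how strongly the estimated trend depends on the assumed correlation.

Unknown correlation between signal and noise has been studied for linear filters under spectral constraints (Moustakides & Kassam 1983, Kassam & Poor 1985). Over a general convex class, however, linear estimators can be far from minimax, and so can least squares (Chatterjee 2014). Neykov (2022) determines the minimax rate over every bounded convex class in white noise, for a signal fixed before the noise is drawn. Pathak & Zhivotovskiy (2026) relate such risks to Gaussian widths. These results do not address a signal that depends on the noise.

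We obtain matching upper and lower bounds on the cost of dependence, in terms of one index $\nu$ of the noise covariance. The cost is at most a factor of order $\log(2\nu)$ for a compact symmetric convex class, and of order $\sqrt\nu$ for a compact convex class. For every design and covariance function we construct classes that attain these orders, with constants depending only on $\sigma^2/\tau^2$. In particular, let $n,N\to\infty$ with continuous short-range covariance and evenly spread sites. Then the two kinds of trend have comparable minimax risks, uniformly over compact convex classes, if and only if $n=O(N^d)$.

Section 2 defines the two risks, and Section 3 compares them. Section 4 describes the extremal classes. All proofs are in Section 5.

## 2 A model for dependent stochastic trend

We condition on the sites and write (1) as $Z=\mu+\xi$ in $\mathbb R^n$, where

$$\xi\sim\mathcal N(0,\Sigma),\qquad \Sigma=\Gamma+\tau^2\,\mathrm{Id},\qquad \Gamma_{ij}=\gamma(N(S_i-S_j)).$$

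The Euclidean norm of a vector, or Frobenius norm of a matrix, is written $|\cdot|$. The loss is $|\hat\mu-\mu|^2$, as in the bandwidth criterion (11) of Hyun et al. (2018).

A *class* is a compact set $\mathcal F\subset\mathbb R^n$ with at least two points. It is *symmetric* if $\mathcal F=-\mathcal F$. Estimators may use $\mathcal F$ and $\Sigma$. The minimax risk for a deterministic trend is

$$R_{\rm det}(\mathcal F)=\inf_T\sup_{\theta\in\mathcal F}\mathbb E|T(\theta+\xi)-\theta|^2 .$$

Let $\mathcal P(\mathcal F)$ be the set of all joint laws of $(\mu,\xi)$ under which $\mu\in\mathcal F$ and $\xi\sim\mathcal N(0,\Sigma)$. The minimax risk for a stochastic trend is

$$R_{\rm sto}(\mathcal F)=\inf_T\sup_{\mathcal P(\mathcal F)}\mathbb E|T(\mu+\xi)-\mu|^2 .$$

The two problems have the same possible trends and the same noise distribution, and $0<R_{\rm det}\le R_{\rm sto}$.

Write $\mathrm{mmse}(X\mid U)=\mathbb E|X-\mathbb E[X\mid U]|^2$. The following lemma shows that $R_{\rm sto}$ does not decrease if the joint law is revealed to the statistician.

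**Lemma 1.** *For every class, $R_{\rm sto}(\mathcal F)=\max_{\mathcal P(\mathcal F)}\mathrm{mmse}(\mu\mid Z)$. The infimum defining $R_{\rm sto}$ may be restricted to bounded continuous estimators.*

**Remark 1.** For a linear smoother $BZ$ we have $|BZ-\mu|^2\le 2|(B-\mathrm{Id})\mu|^2+2|B\xi|^2$. Hence $R_{\rm sto}$ is at most twice the minimax linear risk for deterministic trends. A large ratio $R_{\rm sto}/R_{\rm det}$ therefore cannot be detected by studying local linear regression with a fixed bandwidth.

## 3 Comparison of the minimax risks

We first bound the ratio of the two risks from above, then show that the bounds are attained, and finally express them in terms of $n$ and $N$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge\tau^2$ be the eigenvalues of $\Sigma$, and define

$$\nu=\max\{j:\lambda_j\ge j\tau^2\}\ge 1. \tag{2}$$

**Theorem 1.** *Let $\Sigma$ be any covariance matrix with $\Sigma\succeq\tau^2\mathrm{Id}$. For every convex class,*

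$$R_{\rm sto}(\mathcal F)\le 512\sqrt\nu\;R_{\rm det}(\mathcal F).$$

*For every symmetric convex class,*

$$R_{\rm sto}(\mathcal F)\le(240+24\log_2\nu)\,R_{\rm det}(\mathcal F).$$

**Remark 2.** For continuous $T$, the supremum over $\mathcal P(\mathcal F)$ equals $\mathbb E\max_{\theta\in\mathcal F}|T(\theta+\xi)-\theta|^2$. White noise, $\Sigma=\tau^2\mathrm{Id}$, has $\nu=1$. So in white noise every convex class has an estimator that is minimax up to an absolute constant even when the signal is chosen after the noise has been seen.

Let $G_{\rm cvx}$ and $G_{\rm sym}$ be the suprema of $R_{\rm sto}(\mathcal F)/R_{\rm det}(\mathcal F)$ over convex classes and over symmetric convex classes.

**Theorem 2.** *There is a constant $c>0$, depending only on $\sigma^2/\tau^2$, such that for all $n,d,N,\gamma$ and all sites in model (1),*

$$c\sqrt\nu\le G_{\rm cvx}\le512\sqrt\nu,\qquad c\log(2\nu)\le G_{\rm sym}\le 240+24\log_2\nu .$$

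**Remark 3.** The classes that attain these orders depend on $\Sigma$, and we do not claim that standard smoothness balls attain them. They show that no comparison valid for all convex classes, or for all symmetric convex classes, can improve the orders in Theorem 1. We have not optimized the constants.

To evaluate $\nu$, take $N\ge1$, put $\kappa=1+n/N^d$, and assume the following.

**(A1)** The function $\gamma$ is continuous, and $|\gamma(z)|\le C_0(1+|z|)^{-d-a_0}$ for some $a_0>0$.

**(A2)** The sites lie in $[0,1]^d$, and each half-open cell of the grid of mesh $1/N$ contains at most $C_1\kappa$ sites.

A regular grid satisfies (A2). For i.i.d. sites with bounded density $f$, a cell contains $t$ or more sites with probability at most $\{e\|f\|_\infty n/(tN^d)\}^t$. By a union bound, (A2) then holds for a suitable $C_1$ with probability tending to one, provided that $N^d\le n/\log n$ or $N^d\ge n^{1+a}$ for a fixed $a>0$.

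**Theorem 3.** *Under (A1) and (A2), $c\min(\kappa,n/\kappa)\le\nu\le C\kappa$. If also $N^d\ge\sqrt n$, then*

$$G_{\rm cvx}\asymp(1+n/N^d)^{1/2},\qquad G_{\rm sym}\asymp\log(2+n/N^d).$$

*In this range the lower bound on $G_{\rm cvx}$ remains true when $\delta$ is required to be independent of $(\mu,\varepsilon)$. The constants depend only on $d,\gamma,\tau$ and $C_1$.*

**Remark 4.** If $n,N\to\infty$, then $n/\kappa\to\infty$. Under (A1) and (A2), each of $G_{\rm cvx}$ and $G_{\rm sym}$ is therefore bounded exactly when $n=O(N^d)$. This is also the boundary beyond which correlation dominates the variance of the local linear estimator. Hyun et al. (2018) write that boundary in terms of $N$. The change of variables in their display (20) produces the factor $N^{-d}$, which is why $N^d$ appears here.

## 4 Extremal classes of trends

In both of the main constructions, precisely observed coordinates determine the direction of noisy coordinates, but not their sign. For a deterministic trend, an estimator can learn this direction and then project the noisy coordinates onto it. A stochastic trend can choose the direction so that the noise hides the sign.

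We describe the classes in coordinates of their own, with $R_{\rm det}$ and $R_{\rm sto}$ computed for the stated noise. The proof of Theorem 2 embeds them in model (1).

The first class is

$$\mathcal M_m=\mathrm{conv}\{2\sqrt m\,(x,xx^T):x\in\mathbb R^m,\ |x|\le1\}\subset\mathbb R^m\times\mathbb R^{m\times m}.$$

**Proposition 1.** *Let the two blocks have independent centered Gaussian noises with covariances $V_1,V_2$, where $\mathrm{Id}\preceq V_1\preceq\Lambda\,\mathrm{Id}$ and $V_2\preceq m^{-1}\mathrm{Id}$. Then*

$$R_{\rm sto}(\mathcal M_m)\ge m/4,\qquad R_{\rm det}(\mathcal M_m)\le(\Lambda+28)\sqrt m .$$

For a symmetric class we repeat the mechanism at $L$ noise levels. Put $b=2^{21}$ and $k_\ell=b^\ell$. Form a rooted tree whose nodes at level $\ell\le L$ are the sequences

$$w=(x_1,\dots,x_\ell),\qquad x_i\in k_i^{-1/2}\{-1,0,1\}^{k_i}.$$

Let $\mathcal W_\ell$ be the set of these nodes. Let $x_w$ be the last entry of $w$, and let $w^{(j)}$ be its ancestor $j$ generations earlier. We have $\#\mathcal W_\ell\le e^{3k_\ell}$, and the whole tree has at most $e^{4k_L}$ nodes.

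Set $\eta=4^{-L-1}$ and $D=16k_L/\eta^2$. Give every node $u$, including the root, a unit vector $\psi_u\in\mathbb R^D$, in such a way that $|\psi_u^T\psi_{u'}|\le\eta$ for $u\ne u'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. For $w\in\mathcal W_\ell$ with $\ell\ge1$, define

$$g_w=\sum_{j=1}^{\ell}2^{-j}\psi_{w^{(j)}},\qquad a_w=g_wx_w^T\in\mathbb R^{D\times k_\ell}. \tag{3}$$

The vector $g_w$ depends only on the parent of $w$, and $1/4\le|g_w|\le1$. The second class is

$$\mathcal T_L=\mathrm{conv}\{(\pm a_{w_1},\dots,\pm a_{w_L})\},$$

where $w_1,\dots,w_L$ ranges over the paths leaving the root, and all choices of signs are allowed. It is symmetric, and its ambient dimension is at most $2^{55L}$.

**Proposition 2.** *Let all noise coordinates be independent, with law $\mathcal N(0,1/k_\ell)$ in block $\ell$. Then $R_{\rm sto}(\mathcal T_L)\ge L/60$, while $R_{\rm det}(\mathcal T_L)$ is bounded by an absolute constant.*

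Without convexity the comparison fails even in white noise.

**Proposition 3.** *For $n\ge2$ and $\Sigma=\mathrm{Id}$, there is a finite class with $R_{\rm det}\le2$ and $R_{\rm sto}\ge0.3(n-1)$.*

## 5 Proofs

**Proof of Lemma 1:** The set $\mathcal P(\mathcal F)$ is convex and weakly compact. For bounded continuous $T$, the risk is affine and weakly continuous in the law, and it is convex in $T$. Under these conditions the minimax theorem of Fan (1953) allows the infimum over such $T$ to be exchanged with the maximum over laws.

Bounded continuous maps are dense in $L^2$ of the law of $Z$, so the common value is $\max\mathrm{mmse}(\mu\mid Z)$. No measurable estimator has a smaller worst-case risk. □

**Proof of Theorem 1:** Fix a convex class $\mathcal F$, and write

$$\rho=R_{\rm det}(\mathcal F),\qquad \mathcal F_0=(\mathcal F-\mathcal F)/2,\qquad \|x\|^2=x^T\Sigma^{-1}x .$$

For $x\in\mathcal F_0$, let $M(x)$ be the point of least Euclidean norm with $M(x)\pm x\in\mathcal F$. This is a Borel function of $x$.

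Call a random vector $X$ *admissible* if $X\in\mathcal F_0$ and $\mathbb Ee^{a^TX}\le e^{a^T\Sigma a/2}$ for all $a$. Such a vector has mean zero and satisfies $\mathbb EXX^T\preceq\Sigma$. Conditional expectations and mixtures of admissible vectors are admissible.

Take a maximizing law in Lemma 1. Let $\mu'$ be a conditionally independent copy of $\mu$ given $Z$, and put $\xi'=Z-\mu'$. Then $\xi'\sim\mathcal N(0,\Sigma)$. By convexity of the exponential, $X=(\mu-\mu')/2=(\xi'-\xi)/2$ is admissible, and

$$R_{\rm sto}(\mathcal F)=2\,\mathbb E|X|^2. \tag{4}$$

We will repeatedly replace $X$ by conditional expectations that reduce $\mathbb E\|X\|^2$ substantially while losing little of $\mathbb E|X|^2$. Three standard facts are needed.

First, if $B\in\mathcal F$ is independent of $\xi\sim\mathcal N(0,\Sigma)$, then

$$\mathrm{mmse}(B\mid B+t\xi)\le t^2\rho,\qquad t\ge1. \tag{5}$$

This follows by using $B/t+(1-1/t)\theta_0$ as a prior, with $\theta_0\in\mathcal F$ fixed.

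Second, let $I$ denote mutual information. If $G\sim\mathcal N(0,V)$ is independent of $(B,U)$, then

$$I(B;B+G\mid U)\le\tfrac12\,\mathbb E\big|V^{-1/2}(B-\mathbb E[B\mid U])\big|^2. \tag{6}$$

Indeed, the left side is at most the mean Kullback–Leibler divergence of $\mathcal N(B,V)$ from $\mathcal N(\mathbb E[B\mid U],V)$.

Third, for admissible $X$ and any $U$,

$$\mathbb E\big\|\mathbb E[X\mid U]\big\|^2\le2I(X;U). \tag{7}$$

This is a form of the information bound of Russo & Zou (2016). The variational formula for relative entropy gives $a^T\mathbb E[X\mid U=u]\le \mathrm{KL}(\mathbb P_{X\mid u},\mathbb P_X)+a^T\Sigma a/2$. Choose $a=\Sigma^{-1}\mathbb E[X\mid U=u]$ and average over $u$.

*Step 1: vectors of small whitened size.* We claim that, for admissible $X$ and every integer $s\ge1$,

$$\mathbb E\|X\|^2\le s^2\quad\Longrightarrow\quad\mathbb E|X|^2\le25s\rho . \tag{8}$$

Let $q(x)=\max(1,\|x\|^2/s^2)$, so that $1\le\mathbb Eq(X)\le2$. Reweight the law of $X$ by $q/\mathbb Eq(X)$. Let $\tilde X_1,\dots,\tilde X_s$ be independent copies of $X/\sqrt{q(X)}$ under the new law. They lie in $\mathcal F_0$, satisfy $\|\tilde X_i\|\le s$, and have second moment matrix

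$$Q=\mathbb EXX^T/\mathbb Eq(X)\preceq\Sigma .$$

Condition on these vectors, and let $A=s^{-1}[\tilde X_1,\dots,\tilde X_s]$. For each $t\in[-1,1]^s$, the point $s^{-1}\sum_iM(\tilde X_i)+At$ belongs to $\mathcal F$. Give $t$ the density $\prod_i\cos^2(\pi t_i/2)$, whose Fisher information is $\pi^2\mathrm{Id}$.

The matrix inequality of Van Trees (1968) states that the mean squared error matrix of any estimator of $t$ dominates the inverse of the sum of the prior and expected sample information matrices. Here that inverse is $(\pi^2\mathrm{Id}+A^T\Sigma^{-1}A)^{-1}$. Since $(\pi^2+z)^{-1}\ge\pi^{-2}-\pi^{-4}z$ for $z\ge0$,

$$\rho\ge\frac1{\pi^2s^2}\sum_i|\tilde X_i|^2-\frac1{\pi^4s^4}\sum_{i,j}(\tilde X_i^T\tilde X_j)(\tilde X_i^T\Sigma^{-1}\tilde X_j).$$

In the double sum, each diagonal term has expectation at most $s^2\,\mathrm{tr}\,Q$. Each other term has expectation $\mathrm{tr}(Q\Sigma^{-1}Q)\le\mathrm{tr}\,Q$. Thus

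$$\rho\ge(\pi^{-2}-2\pi^{-4})\,\mathrm{tr}\,Q/s\ge0.08\,\mathrm{tr}\,Q/s .$$

As $\mathbb E|X|^2\le2\,\mathrm{tr}\,Q$, this proves (8).

*Step 2: the leading eigenspace.* Let $P$ be the orthogonal projection onto the first $\nu$ eigenvectors of $\Sigma$. By (2), the remaining eigenvalues are at most $2\nu\tau^2$. Therefore

$$|x-Px|^2\le2\nu\tau^2\|x\|^2,\qquad\tau^2\|x\|^2\le|x|^2. \tag{9}$$

For every admissible $X$ there is an admissible $X^\circ$ with

$$\mathbb E\|X^\circ\|^2\le\nu,\qquad\mathbb E|PX|^2\le2\,\mathbb E|X^\circ|^2. \tag{10}$$

To see this, let $U=PX+G$, where $G$ is an independent centered Gaussian vector with the covariance of $PX$. Put $X^\circ=\mathbb E[X\mid U]$. Applying (6) on the range of that covariance gives $I(X;U)\le\nu/2$, so (7) yields the first inequality. The second follows from

$$\mathrm{mmse}(PX\mid U)\le\mathbb E|PX-U/2|^2=\tfrac12\mathbb E|PX|^2 .$$

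*Step 3: symmetric classes.* Here $\mathcal F_0=\mathcal F$. For admissible $X$, put $X'=\mathbb E[X\mid X+\sqrt2\,\xi]$, with a new independent noise vector $\xi$. By (5)–(7),

$$\mathbb E|X|^2\le\mathbb E|X'|^2+2\rho,\qquad\mathbb E\|X'\|^2\le\tfrac12\mathbb E\|X\|^2. \tag{11}$$

Let $k=\lceil\log_2\nu\rceil$. Apply (11) $k$ times to the vector $X^\circ$ in (10), and then use (8) with $s=1$. This shows that every admissible $X$ satisfies $\mathbb E|PX|^2\le(4k+50)\rho$.

Now apply (11) $k+2$ times to the vector in (4), obtaining $X^*$. By (9), $\mathbb E|X^*-PX^*|^2\le\frac12\mathbb E|X|^2$. Hence

$$\mathbb E|X|^2\le2(k+2)\rho+(4k+50)\rho+\tfrac12\mathbb E|X|^2 .$$

Thus $R_{\rm sto}\le(24k+216)\rho$, which implies the second assertion of the theorem.

*Step 4: hiding a center.* Without symmetry, $X$ can be used as a trend only together with its center $M(X)$, which may reveal much about $X$. We hide the center by averaging it with an independent trend. The device is modeled on the volume comparisons used for sums and differences of convex bodies (Rogers & Shephard 1957).

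Let $\zeta_0\sim\mathcal N(0,\Sigma/2)$. We claim that there is a random $W\in\mathcal F$ such that, whenever $V\in\mathcal F$ and $V,W,\zeta_0$ are independent,

$$I\big(V;\tfrac12(V+W)+\zeta_0\big)\le2\rho/\tau^2. \tag{12}$$

Let $J$ be the supremum of $I(W;W/2+\zeta_0)$ over laws on $\mathcal F$. It is finite by (6). Choose $W$ within $\rho/(2\tau^2)$ of the supremum, and put $B=(V+W)/2\in\mathcal F$. By the chain rule, the left side of (12) equals

$$I(B;B+\zeta_0)-I(W;W/2+\zeta_0).$$

Let $O_1,O_2$ be observations of $B$ with independent Gaussian errors of covariances $2\Sigma$ and $2\Sigma/3$. Their precisions add to $2\Sigma^{-1}$. By sufficiency,

$$I(B;B+\zeta_0)=I(B;O_1)+I(B;O_2\mid O_1).$$

The first term is at most $J$, since $(B,O_1/2)$ has the law of $(B,B/2+\zeta_0)$. By (6), (9) and (5), the second is at most $\frac34\tau^{-2}\cdot2\rho$. This proves (12).

*Step 5: convex classes.* Let $s$ be the power of two in $[\sqrt\nu,2\sqrt\nu)$. For every admissible $X$ we construct an admissible $X'$ with

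$$\mathbb E|X|^2\le\mathbb E|X'|^2+4s\rho,\qquad\mathbb E\|X'\|^2\le\frac1s\Big(\frac{4\rho}{\tau^2}+\frac12\mathbb E\|X\|^2\Big). \tag{13}$$

Let $\mathbf X=(X_1,\dots,X_s)$ consist of independent copies of $X$. Let $H$ be a Hadamard matrix of order $s$, so that its entries are $\pm1$ and $H^TH=s\,\mathrm{Id}$. Define

$$V=\frac1s\sum_iM(X_i),\qquad D_k=\frac1s\sum_iH_{ki}X_i,\quad k=1,\dots,s.$$

Then $V\pm D_k\in\mathcal F$. Take $W$ from Step 4 and $\zeta_0,\dots,\zeta_s\sim\mathcal N(0,\Sigma/2)$, mutually independent and independent of $\mathbf X$. Let $Y=(Y_0,\dots,Y_s)$, where

$$Y_0=\tfrac12(V+W)+\zeta_0,\qquad Y_k=\tfrac12D_k+\zeta_k .$$

Let the law of $X'$ be the uniform mixture of the laws of $\mathbb E[X_i\mid Y]$.

The vector $Y_0\pm Y_k$ observes $\frac12(V\pm D_k+W)\in\mathcal F$ with independent $\mathcal N(0,\Sigma)$ noise. These two trends differ by $D_k$, so (5) gives $\mathrm{mmse}(D_k\mid Y)\le4\rho$. By orthogonality of $H$,

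$$\mathbb E|X|^2-\mathbb E|X'|^2=\frac1s\sum_i\mathrm{mmse}(X_i\mid Y)=\sum_k\mathrm{mmse}(D_k\mid Y)\le4s\rho .$$

The $X_i$ are independent, and the $Y_k$ are conditionally independent given $\mathbf X$. Hence, by (12) and (6),

$$\sum_iI(X_i;Y)\le I(\mathbf X;Y)\le\sum_{k=0}^sI(\mathbf X;Y_k)\le\frac{2\rho}{\tau^2}+\frac14\sum_{k=1}^s\mathbb E\|D_k\|^2 .$$

The last sum equals $\mathbb E\|X\|^2$. Now (7) completes the proof of (13).

Apply (13) twice to the vector in (4), obtaining $X^*$. By (9),

$$\mathbb E|X^*-PX^*|^2\le2\nu\Big(\frac{6\rho}s+\frac{\mathbb E|X|^2}{4s^2}\Big)\le12\sqrt\nu\,\rho+\tfrac12\mathbb E|X|^2 .$$

By (10) and (8), $\mathbb E|PX^*|^2\le50s\rho$. Therefore

$$\tfrac12\mathbb E|X|^2\le(8s+50s+12\sqrt\nu)\rho\le128\sqrt\nu\,\rho ,$$

and (4) gives the first assertion. □

**Proof of Proposition 1:** Put $r=2\sqrt m$, and denote the two noise blocks by $\xi_1,\xi_2$.

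Write $\xi_1=\zeta+\zeta'$ with independent Gaussian summands, where $\zeta\sim\mathcal N(0,\mathrm{Id})$. Take the trend $r(x,xx^T)$ with $x=-r^{-1}\zeta\,1\{|\zeta|\le r\}$. Changing the sign of $\zeta$ on $\{|\zeta|\le r\}$ preserves its law, leaves the observation unchanged, and changes the sign of $x$. Thus $\mathbb E[x\mid Z]=0$, and

$$R_{\rm sto}\ge\mathbb E\big[|\zeta|^2;\,|\zeta|^2\le4m\big]\ge m-\frac{m(m+2)}{4m}\ge\frac m4 .$$

Every point of $\mathcal M_m$ has the form $r(\theta,Q)$ with $\theta\theta^T\preceq Q$ and $\mathrm{tr}\,Q\le1$. Fix such a point. Let $\hat Q$ minimize $\|Z_2-r\hat Q\|_{\rm op}$ over positive semidefinite matrices of trace at most one. Then

$$\Delta:=\|\hat Q-Q\|_{\rm op}\le2\|\xi_2\|_{\rm op}/r .$$

An $m\times m$ standard Gaussian matrix has expected operator norm at most $2\sqrt m$ (Davidson & Szarek 2001). Adding independent Gaussian noise to $\xi_2$ and using Jensen's inequality gives $\mathbb E\|\xi_2\|_{\rm op}\le2$. Hence $\mathbb E\Delta\le2/\sqrt m$. The trace norm of $\hat Q-Q$ is at most $2$, so

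$$r^2\,\mathbb E|\hat Q-Q|^2\le2r^2\,\mathbb E\Delta\le16\sqrt m .$$

Let $\Pi$ project onto the eigenvectors of $\hat Q$ with eigenvalues above $m^{-1/2}$. It has rank at most $\sqrt m$ and is independent of $\xi_1$. Every unit vector $u$ in its kernel satisfies $(u^T\theta)^2\le u^TQu\le m^{-1/2}+\Delta$. Therefore

$$\mathbb E|\Pi Z_1-r\theta|^2\le\Lambda\sqrt m+12\sqrt m .$$

The estimator $(\Pi Z_1,r\hat Q)$ thus has the stated risk. □

The remaining two examples use the following coupling.

**Lemma 2.** *For $0<a\le1$ there is a random pair $(U,y)\in\mathbb R\times\{-1,0,1\}$ such that $U-ay\sim\mathcal N(0,1)$, the pairs $(U,y)$ and $(U,-y)$ have the same law, and $\mathbb P(y\ne0)>0.3$.*

**Proof of Lemma 2:** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $q(u)=\min\{\phi(u-a),\phi(u+a)\}$. Give $U$ the subprobability density $q/2$ on each of the events $y=1$ and $y=-1$. On $y=0$, give it the density

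$$\phi(u)-\tfrac12q(u+a)-\tfrac12q(u-a)\ge0 .$$

Then $U-ay$ has density $\phi$, the symmetry is clear, and $\mathbb P(y\ne0)=2\Phi(-a)>0.3$. □

**Proof of Proposition 2:**

*The stochastic risk.* We generate a path and the noise one level at a time. Suppose that $w_{\ell-1}$ has been drawn, where $w_0$ is the root. Let $g$ be the vector in (3) shared by its children, and put $a=|g|$ and $\bar g=g/a$.

Draw $U,y\in\mathbb R^{k_\ell}$ whose coordinate pairs are independent with the law in Lemma 2. Let $w_\ell$ be the child with last entry $k_\ell^{-1/2}y$. Take an independent fair sign $e_\ell$ and an independent matrix $\xi'_\ell$ with i.i.d. $\mathcal N(0,1/k_\ell)$ entries. Set

$$\mu_\ell=e_\ell a_{w_\ell},\qquad\xi_\ell=k_\ell^{-1/2}\,\bar g\,(U-ae_\ell y)^T+(\mathrm{Id}-\bar g\bar g^T)\xi'_\ell .$$

Given all earlier draws, $U-ae_\ell y$ is standard Gaussian. So $\xi_\ell$ has the required law and is independent of the earlier noise blocks. The observation is

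$$Z_\ell=k_\ell^{-1/2}\,\bar g\,U^T+(\mathrm{Id}-\bar g\bar g^T)\xi'_\ell .$$

The signs are therefore jointly independent of the path and of $Z$. It follows that $\mathbb E[\mu\mid Z]=0$, and

$$R_{\rm sto}\ge\mathbb E|\mu|^2\ge0.3L/16\ge L/60 .$$

*The structure of a deterministic trend.* Fix $\theta\in\mathcal T_L$ and represent it as a mixture of signed paths. Let $p_w$ be the total weight of the paths through $w$. Then

$$\theta_\ell=\sum_{w\in\mathcal W_\ell}t_wa_w,\qquad|t_w|\le p_w .$$

The root has weight one, and the weight of a node below level $L$ is the sum of the weights of its children. In particular $|\theta_\ell|\le1$. Put $s_w=|t_w||x_w|\le p_w$.

For $u\in\mathcal W_i$ with $i\ge1$ and $1\le j\le L-i$, let $m_{uj}=|\theta_{i+j}^T\psi_u|$. By (3), the vector $\theta_{i+j}^T\psi_u$ is within $\eta$ of $2^{-j}\sum_{w:\,w^{(j)}=u}t_wx_w$. Thus, whenever $w^{(j)}=u$,

$$2^{-j}\{s_w-(p_u-p_w)\}-\eta\le m_{uj}\le2^{-j}p_u+\eta\le1 . \tag{14}$$

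Define the thresholds $\alpha_{ij}=2^{-j-\min(i,j)}$. They satisfy $\alpha_{ij}\ge4^{-j}$ and $\alpha_{ij}\ge2^{-i-j}\ge4\eta$. Call $u\in\mathcal W_i$ *visible* if $m_{uj}\ge\alpha_{ij}$ for some $j$, and *hidden* otherwise.

*The estimator.* By adding and subtracting an independent copy of the noise, form independent observations $Z',Z''$ of $\theta$ with doubled variances. This randomization can be removed afterwards by Jensen's inequality. Put

$$q_{uj}=|(Z'_{i+j})^T\psi_u|^2-2 .$$

The difference $q_{uj}-m_{uj}^2$ is the sum of a centered normal variable of variance at most $8/k$ and a variable distributed as $2(\chi^2_k/k-1)$, where $k=k_{i+j}$. The usual normal and chi-square tail bounds give

$$\mathbb P(|q_{uj}-m_{uj}^2|>t)\le4\exp(-k_{i+j}t^2/128),\qquad0<t\le1 .$$

Let $\Omega_i$ be the event that $|q_{uj}-m_{uj}^2|\le\alpha_{ij}^2/4$ for all $u\in\mathcal W_i$ and all $j$. Since $k_{i+j}\alpha_{ij}^4/2048\ge2^{13j-11}k_i\ge4jk_i$,

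$$\mathbb P(\Omega_i^c)\le4e^{3k_i}\sum_{j\ge1}e^{-4jk_i}\le8e^{-k_i}.$$

Select the nodes $u\in\mathcal W_i$ for which $q_{uj}>\alpha_{ij}^2/2$ for some $j$. If there are more than $2^{i+2}$ of them, discard them all. Let $\hat\theta_i$ be the orthogonal projection of $Z_i''$ onto the span of the matrices $a_u$ of the retained nodes.

On $\Omega_i$, every visible node is selected. Also, each selected node has $m_{uj}>\alpha_{ij}/2$ for some $j$, and so $p_u\ge2^{-i-2}$ by (14). Hence nothing is discarded on $\Omega_i$. It follows that

$$\mathbb E|\hat\theta_i-\theta_i|^2\le\frac{2^{i+3}}{k_i}+8e^{-k_i}+B_i,\qquad B_i=\Big|\sum_{w\in\mathcal W_i\text{ hidden}}t_wa_w\Big|^2. \tag{15}$$

The first two terms are summable over $i$. It remains to bound $\sum_iB_i$.

*The cross terms.* Let $\Psi_i=\sum_{w\in\mathcal W_i}p_w^2\in[0,1]$. For distinct $w,v\in\mathcal W_i$,

$$|\langle a_w,a_v\rangle|\le|g_w^Tg_v|\le\eta+\sum_{j=1}^i4^{-j}\,1\{w^{(j)}=v^{(j)}\}.$$

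The sum of $p_wp_v$ over ordered pairs $w\ne v$ with $w^{(j)}=v^{(j)}$ is $\Psi_{i-j}-\Psi_i$. By telescoping, $\sum_{i=j}^L(\Psi_{i-j}-\Psi_i)\le j$. Consequently

$$\sum_{i=1}^LB_i\le\sum_{w\text{ hidden}}s_w^2+L\eta+\sum_{j\ge1}j4^{-j}. \tag{16}$$

*The hidden nodes.* For an integer $r\ge1$, let $\mathcal H_r$ be the set of hidden nodes with $s_w>2^{-r}$. Each level contains at most $2^r$ of them, so levels $1,\dots,r+1$ contain at most $(r+1)2^r$.

To count the others, for $2\le h\le2^{r+1}$ let

$$\mathcal C_h=\{w:\lfloor2^{r+1}p_w\rfloor=h\}.$$

These sets cover $\mathcal H_r$. The members of $\mathcal C_h$ with no proper ancestor in $\mathcal C_h$ have total weight at most one, so there are at most $2^{r+1}/h$ of them. The members descending from any one of them lie on a single path. Otherwise its weight would be at least $2h\,2^{-r-1}\ge(h+1)2^{-r-1}$. Thus $\mathcal C_h$ is a union of at most $2^{r+1}/h$ chains.

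Suppose that $w$ and $u=w^{(j)}\in\mathcal W_i$ both belong to $\mathcal H_r\cap\mathcal C_h$, with $i,j\ge r+2$. Then $p_u-p_w<2^{-r-1}$ and $\eta\le2^{-i-j}\le2^{-j-r-2}$. By (14),

$$m_{uj}\ge2^{-j-r-1}-\eta\ge2^{-j-r-2}\ge\alpha_{ij}.$$

This makes $u$ visible, a contradiction. Each chain therefore contains at most $r+2$ members of $\mathcal H_r$ at levels $r+2,\dots,L$, and

$$\#\mathcal H_r\le(r+1)2^r+(r+2)\sum_{h=2}^{2^{r+1}}\frac{2^{r+1}}h\le Cr^22^r .$$

Hence

$$\sum_{w\text{ hidden}}s_w^2\le\sum_{r\ge1}4^{1-r}\,\#\mathcal H_r\le C'$$

for an absolute constant $C'$. Together with (15) and (16), this bounds the risk uniformly in $\theta$ and $L$. □

**Proof of Proposition 3:** Let $\iota$ be an injection from $\{-1,0,1\}^{n-1}$ to the integers. Take the class of all points $(\pm y,K\iota(y))$, where $K$ is large.

For a deterministic trend, decode $y$ from the last coordinate, and project the other coordinates onto its span. The probability of a decoding error is at most $2\Phi(-K/2)$. The worst-case risk is thus at most $1+o(1)$ as $K\to\infty$.

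For a stochastic trend, draw $n-1$ independent pairs from Lemma 2 with $a=1$, and an independent fair sign $e$. Use the trend $(ey,K\iota(y))$ and the noise $U-ey$, with independent noise in the last coordinate. The sign is independent of $(Z,y)$, so $R_{\rm sto}\ge\mathbb E|y|^2\ge0.3(n-1)$. □

**Proof of Theorem 2:** The upper bounds are those of Theorem 1. For the lower bounds, put

$$\beta=1+\sigma^2/\tau^2,\qquad v_0=2\beta\tau^2,\qquad m=\lfloor\nu/(4\beta)\rfloor .$$

Both ratios are at least one, so we may assume that $\nu$ is large in terms of $\beta$.

Stationarity gives $\mathrm{tr}\,\Sigma=n\beta\tau^2$. Thus at least $n/2$ eigenvalues are at most $v_0$, and we call their eigenvectors *low*. Also $\nu^2\tau^2\le\nu\lambda_\nu\le n\beta\tau^2$, so there are at least $m+m^2$ low eigenvectors. The first $m$ eigenvalues are at least $\nu\tau^2\ge2mv_0$.

Pair each of the first $m$ eigenvectors with a different low eigenvector. For any $v_i\in[v_0,mv_0]$, the plane spanned by the $i$th pair contains a unit vector $f_i$ with $f_i^T\Sigma^{-1}f_i=1/v_i$. Let $F$ be a matrix whose columns are some of the $f_i$ and some of the unused low eigenvectors. Then $F^TF=\mathrm{Id}$, and $V=(F^T\Sigma^{-1}F)^{-1}$ is diagonal.

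A class $\mathcal G$ with noise $\mathcal N(0,V)$ gives the class $F\mathcal G$ in model (1). The vector $\zeta=VF^T\Sigma^{-1}\xi$ has law $\mathcal N(0,V)$ and is independent of $\xi-F\zeta$. This has two consequences.

- An estimator $T$ for $\mathcal G$ gives the estimator $FT(VF^T\Sigma^{-1}Z)$ for $F\mathcal G$, with the same deterministic risk.
- A joint law of trend and noise for $\mathcal G$ gives one for $F\mathcal G$, by applying $F$ and adding an independent copy of $\xi-F\zeta$ to the noise. This does not reduce the Bayes risk.

So the ratio $R_{\rm sto}/R_{\rm det}$ for $F\mathcal G$ is at least that for $\mathcal G$. The ratio is also unchanged when trend and noise are both multiplied by $\sqrt{mv_0}$.

For $G_{\rm cvx}$, take $v_1=\dots=v_m=mv_0$ and add $m^2$ low eigenvectors. Proposition 1 with $\Lambda=1$ gives $G_{\rm cvx}\ge\sqrt m/116$.

For $G_{\rm sym}$, take $L=\lfloor(\log_2m)/55\rfloor$. The class $\mathcal T_L$ needs at most $m$ coordinates, and its rescaled noise variances $mv_0/k_\ell$ lie in $[v_0,mv_0]$. Proposition 2 gives $G_{\rm sym}\ge cL$. □

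**Proof of Theorem 3:** Summing over grid cells, (A1) and (A2) bound every absolute row sum of $\Gamma$ by $C\kappa$. Hence $\lambda_1\le C\kappa$ and $\nu\le C\kappa$.

By continuity of $\gamma$, the unit cube can be divided into at most $CN^d$ cubes within each of which $\gamma(N(x-y))\ge\sigma^2/2$. The Cauchy–Schwarz inequality then gives $\mathrm{tr}\,\Gamma^2\ge cn^2/N^d$. Since also $\mathrm{tr}\,\Gamma^2\ge n\sigma^4$, we have $\mathrm{tr}\,\Gamma^2\ge c_1n\kappa$.

As $\mathrm{tr}\,\Gamma=n\sigma^2$, the eigenvalues of $\Gamma$ below $c_1\kappa/(2\sigma^2)$ contribute at most $c_1n\kappa/2$ to $\mathrm{tr}\,\Gamma^2$. Each of the others contributes at most $C\kappa^2$, so there are at least $cn/\kappa$ of them. This proves $\nu\ge c\min(\kappa,n/\kappa)$.

If $N^d\ge\sqrt n$, then $\kappa\le2\sqrt n$, and so $\nu\asymp\kappa$. The two orders now follow from Theorem 2.

For the last assertion, keep $m$ and $v_0$ from the preceding proof. Again we may assume $m\ge1$. Let the columns of $F$ be the first $m$ eigenvectors themselves, followed by $m^2$ low eigenvectors. Since $\lambda_1\le C\nu\tau^2$, Proposition 1 applies after rescaling, with $\Lambda$ bounded by a constant.

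In the first block, the coordinates of $\varepsilon$ alone are independent, with rescaled variances $(\lambda_i-\tau^2)/(mv_0)\ge1$. The vector $\zeta$ that determines the trend in the proof of Proposition 1 can therefore be taken as a Gaussian summand of $\varepsilon$. Then $\delta$ is independent of $(\mu,\varepsilon)$, and the ratio is still at least $c\sqrt m$. □
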